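# Knot Confounding and the Degrees of Freedom of Free-Knot Regression Splines

Claude

*Autonomous unpublished manuscript*

Model selectors for regression splines charge a fixed number of degrees of freedom per knot, and the right charge has long been debated. We show that no fixed charge is right when the knots are optimized jointly. The setting is the global least squares spline of order $m\ge2$ with $k$ free knots, $n$ equally spaced observations, Gaussian errors, and a fixed smooth regression function whose $m$th derivative has no zeros. As $k$ runs from a large constant to $\sqrt n$, the degrees of freedom pass through three regimes. They are of order $k^2$ up to $k=n^{1/(2m+4)}$. They then have the *decreasing* order $n^{1/3}k^{-(2m-2)/3}$, up to a small multiple of $(n/\log n)^{1/(2m+1)}$. Beyond a large multiple of that value they are of order $k\log n$. If $k\to\infty$ and $k=o(n^{1/(2m+4)})$, the coefficient of $k^2$ is explicit and independent of the regression function, and the gain from optimizing the knots has a Cramér–von Mises limit law.

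KEY WORDS: Covariance penalty; Free knots; Knot confounding; Monospline; Unbiased risk estimate.

## 1. INTRODUCTION

Suppose that we observe

$$y_i=f(x_i)+\sigma z_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1}$$

with independent standard normal $z_i$. We fit a spline of order $m$ with $k$ knots, choosing both coefficients and knots by least squares. The residual sum of squares understates the prediction error by an amount that is measured by the degrees of freedom of the fit. Our aim is to find how many degrees of freedom the knots cost.

In practice the cost per knot is taken to be constant. Friedman and Silverman (1989) and Friedman (1991) charged about three, and Luo and Wahba (1997) used a factor of 1.2. Zhou and Shen (2001) argued that an inflated charge compensates for the poor knots found by stepwise search. They traced these poor knots to the association among knots, which they called knot confounding. They introduced knot relocation to approach the jointly optimal knots, and returned to the nominal count $k+m$. Their argument raises the question of what the right charge would be if the search were perfect.

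Existing theory gives partial answers. If $f$ is itself a spline with a fixed number of identifiable knots, each knot location behaves as one more parameter (Feder 1975). Owen (1991) studied the cost of a spurious knot. Ye (1998), Tibshirani (2015), and Hansen and Sokol (2014) developed general accounts of the cost of searching, and Wang, Zhao, and Fan (2023) estimated it for adaptive splines by simulation. Examples of Kaufman and Rosset (2014) and Janson, Fithian, and Hastie (2015) show that degrees of freedom need not increase with model size. Shen, Han, and Han (2022) obtained minimax rates and oracle inequalities for free-knot splines, but these concern risk. To our knowledge, the dependence of the degrees of freedom on $k$ has not been determined for any smooth, nonpolynomial curve.

We treat every order $m\ge2$ and every fixed smooth $f$ whose $m$th derivative has no zeros, with no restriction on knot placement. For $k$ between a large constant and $\sqrt n$, the findings are as follows.

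1. Up to $k=n^{1/(2m+4)}$, each knot costs on the order of $k$ degrees of freedom.
2. From there to a small multiple of $(n/\log n)^{1/(2m+1)}$, the order of the total cost falls polynomially as knots are added.
3. Beyond a large multiple of that value, each knot costs on the order of $\log n$.

The first two effects are caused by knot confounding, which persists at the global optimum.

Section 2 defines the estimator, and Section 3 explains the mechanism. Section 4 states the theorems, Section 5 discusses their limits, and the Appendix contains the proofs.

## 2. FREE-KNOT SPLINES AND MODEL SELECTION

For $0<t_1<\dots<t_k<1$, let $S(t)$ be the span of $1,x,\dots,x^{m-1}$ and the functions $(x-t_j)_+^{m-1}$. Evaluate these splines at the design points, and let $\mathcal S_k\subset\mathbb R^n$ be the closure of the union over all $t$. The estimator $\hat f_k$ is the point of $\mathcal S_k$ nearest to $y$, which is almost surely unique. Write $\mathrm{RSS}_k=|y-\hat f_k|^2$ and, following Efron (1986),

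$$\mathrm{df}(k)=\sigma^{-2}\sum_{i=1}^n\operatorname{Cov}\{\hat f_k(x_i),y_i\}.\tag{2}$$

The model selector

$$\mathrm{RSS}_k/n+C(k+m)\sigma^2/n\tag{3}$$

is unbiased for the prediction error exactly when $C(k+m)=2\,\mathrm{df}(k)$. Zhou and Shen (2001) took $C=2$.

*Standing assumption.* The order $m\ge2$, the noise level $\sigma>0$, and $f\in C^\infty[0,1]$ are fixed, and $f^{(m)}$ has no zeros in $[0,1]$.

Put

$$N=k+1,\qquad A=\int_0^1|f^{(m)}|^{2/(2m+1)},\qquad \beta=\frac n{\sigma^2}\Big(\frac AN\Big)^{2m+1}.\tag{4}$$

In terms of the Bernoulli numbers $B_j$, let $\gamma_0=|B_{2m}|/(2m)!$ and $\gamma_1=|B_{2m-2}|/(2m-2)!$. By Barrow and Smith (1978), the minimum of $n\sigma^{-2}\int(f-s)^2$ over splines $s$ with $k$ knots is asymptotic to $\gamma_0N\beta$. Thus $\beta$ measures the approximation error per knot interval, in units of the noise variance.

## 3. KNOT CONFOUNDING AS A COLLECTIVE MOTION

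### 3.1 Sliding Knots

The following heuristic explains the results. Start from the best knots. Shift a block of $\ell$ of them by a fraction $\alpha$ of the knot spacing, tapering the shift toward the ends of the block. Each gap changes by a fraction of about $\alpha/\ell$, so the approximation error rises by about $\beta\alpha^2/\ell$.

The approximation error is an oscillation locked to the knots, and it moves with them. The fitted vector therefore moves by about $\alpha\sqrt{\beta\ell}$, and its inner product with the noise changes by the same order. The best shift is $\alpha\approx(\ell^3/\beta)^{1/2}$, for a net gain of order $\ell$ per knot.

Once $\alpha$ reaches 1 the oscillation repeats itself, so blocks longer than $\beta^{1/3}$ bring no further advantage. This suggests a cost of $\min(k,\beta^{1/3})$ per knot. The same balance is familiar for elastic media in random fields (Larkin 1970; Imry and Ma 1975).

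### 3.2 Excluding Other Configurations

The main difficulty is to show that no other configuration gains more, including those with clustered knots. We use two deterministic estimates, both uniform in $k$.

The first says that the excess approximation error is at least a constant times the sum of squared changes in the gaps, truncated at 1. The second says that the residual of any nearly optimal spline is close to a nearly periodic function. It is proved by perturbing a linear programming bound of the kind used by Cohn and Kumar (2007) for the integer lattice.

## 4. THE COST OF A FREE KNOT

### 4.1 Three Regimes

We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on $m$, $f$, and $\sigma$.

**Theorem 1.** Under model (1) and the standing assumption, there are positive constants $k_0,n_0,c_0,C_0$, depending only on $m,f,\sigma$, such that for $n\ge n_0$ and $k_0\le k\le\sqrt n$,

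$$\mathrm{df}(k)\asymp\begin{cases}\min(k^2,\ k\beta^{1/3})&\text{if }\beta\ge C_0\log n,\\ k\log n&\text{if }\beta\le c_0\log n.\end{cases}$$

For cubic splines, $n^{1/12}$ knots thus cost on the order of $n^{1/6}$ degrees of freedom. The larger model with $n^{1/10}$ knots costs only on the order of $n^{2/15}$. Consequently no penalty that is nondecreasing in $k$ matches $\mathrm{df}(k)$ to within a constant factor over this range. This includes the penalty in (3), even if $C$ may depend on $n$ and $f$.

### 4.2 The Quadratic Law

For large $k$ the best $L_2$ approximation to $f$ has a unique knot sequence $t^*$ (Lemma A.5). Let $\mathrm{RSS}(t^*)$ be the residual sum of squares with the knots held there.

**Theorem 2.** Under model (1) and the standing assumption, let $k\to\infty$ and $k^{2m+4}/n\to0$. Then

$$\frac{\mathrm{df}(k)}{k^2}\to\kappa_m=\frac{(2m-1)\,|B_{2m-2}|}{3(2m+1)\,|B_{2m}|}.$$

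Moreover, with independent standard normal $Z_l$,

$$\frac{\mathrm{RSS}(t^*)-\mathrm{RSS}_k}{\sigma^2k^2}\ \xrightarrow{d}\ 6\kappa_m\sum_{l\ge1}\frac{Z_l^2}{\pi^2l^2}.$$

For linear, quadratic, and cubic splines, $\kappa_m$ equals $1$, $1/3$, and $5/27$. The series is the Cramér–von Mises law. Counting parameters would suggest a $\chi_k^2$ gain, concentrated near $k$. The actual gain is larger by a factor of order $k$. It stays random because a few slow motions of the whole knot sequence account for most of it.

### 4.3 An Example With Few Knots

**Theorem 3.** In model (1), let $m=2$ and let $f$ be a polynomial of degree exactly two. For every fixed $k\ge1$, $\mathrm{df}(k)\to(k+1)(k+2)$ as $n\to\infty$.

When a broken line is fitted to a parabola, the first knot thus costs four degrees of freedom in the limit, the second six, and the $k$th $2k+2$.

## 5. CONCLUSION

Under our assumptions, the cost of jointly optimized knots is neither proportional to their number nor monotone in it.

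The results have several limits. They concern the global least squares fit, which a particular search algorithm may not find. When $\beta\ge C_0\log n$ the approximation error is of larger order than the degrees of freedom, so the bias of (3) does not by itself imply a poor choice of $k$. We have not determined the constant in the decreasing regime, or the behavior for $c_0\log n<\beta<C_0\log n$, a range in which $k$ varies by a bounded factor. Functions whose $m$th derivative has zeros are not covered.

## APPENDIX: PROOFS

We first reduce the approximation problem to the case of constant $f^{(m)}$, which Lemmas A.1–A.4 treat. Lemma A.5 returns to general $f$, and Lemma A.6 handles sampling and noise.

Rescaling $f$, we assume that $\sigma=1$ and $w=f^{(m)}>0$. The constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ depend only on $m$ and $f$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L_2$ norms, and $D$ for differentiation. Dudley's bound, Sudakov's bound, and Gaussian concentration are used in their standard forms (Vershynin 2018).

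### Normalization

Put $\xi=(N/A)\int_0^xw^{2/(2m+1)}\in[0,N]$ and $\omega=w\,(dx/d\xi)^m\asymp N^{-m}$. Represent a function $v(x)$ by $g(\xi)=v/\omega$, and write $[g]=(v(x_1),\dots,v(x_n))$. Then $n\int v^2dx=\beta\|g\|^2$. Comparing sums with integrals over any partition into intervals $I$ gives

$$|[g]|^2=\beta\|g\|^2+O(\beta N/n)\sum_I\big(\sup\nolimits_I|g|+\operatorname{var}_Ig\big)^2,\tag{A.1}$$

where var is total variation.

From now on knots are measured on the $\xi$ scale, with $t_0=0$ and $t_N=N$. Cell $j$ is $[t_j,t_{j+1}]$, its length $h_j$ is a *gap*, and $\bar h=\max h_j$. For a displacement $u$ of the knots, put $u_0=u_N=0$ and $d_j=u_{j+1}-u_j$.

The residuals $f-s$ with $s\in S(t)$ correspond to the solutions of

$$Le=1-\sum_ja_j\delta_{t_j},\qquad L=D^m+\sum_{l<m}N^{l-m}q_l(\xi/N)D^l,$$

where the $q_l$ are smooth and do not depend on $N$. We call the $a_j$ *weights*.

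Let $\mathcal H=H_0^m[0,N]$, with inner product $\int F^{(m)}G^{(m)}$, and let $\mathcal H(t)$ be the subspace vanishing at the knots. The orthogonal complement of the splines in $L_2$ is $L^*\mathcal H(t)$. Hence the residual of least norm is $e_t=L^*F_t$, where $F_t$ attains

$$E(t):=\|e_t\|^2=\max_{F\in\mathcal H(t)}\Big\{2\int F-\|L^*F\|^2\Big\}.\tag{A.2}$$

A superscript $0$ refers to the case $L=D^m$, in which residuals are called monosplines.

Suppose that $E(t)\lesssim N$. Since $E(t)\gtrsim\bar h^{2m+1}$, we have $\bar h\lesssim N^{1/5}$. By Rolle's theorem, $\|F^{(l)}\|\lesssim\bar h^{m-l}\|F^{(m)}\|$ on $\mathcal H(t)$. Thus $L^*F$ equals $(-1)^mF^{(m)}$ with relative error $O(\bar h/N)$.

The squared norms agree with relative error $O(\bar h^2/N^2)$. Indeed, the only first-order term has the form $N^{-1}\int q(\xi/N)F^{(m-1)}F^{(m)}$, and integration by parts makes it second order. Therefore, as $N\to\infty$,

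$$|E(t)-E^0(t)|+\|e_t-e_t^0\|\to0\quad\text{uniformly on }\{t:E(t)\le CN\}.\tag{A.3}$$

### Monosplines

Call $t$ *stationary* if $F=F_t^0$ satisfies $F'(t_j)=0$ for all $j$. Uniqueness of the monospline of least norm is classical (Jetter and Lange 1978; Bojanov 1979). We need a quantitative form of it. The use of topological degree below follows Barrow, Chui, Smith, and Ward (1978).

**Lemma A.1.** Let $t$ be stationary, with any number of knots.

(a) $F>0$ inside every cell, and $h_{j\pm1}^{2m}\lesssim\bar h^{2m-2}h_j^2$.

(b) $E^0(t+u)\ge E^0(t)+\mathcal D(u)+o(|u|^2)$ for a positive definite quadratic form $\mathcal D$. If all gaps lie in $[c,C]$, then $\mathcal D(u)\gtrsim|d|^2$.

(c) There is exactly one stationary sequence of $k$ knots.

*Proof. Step 1: Counting zeros.* Let $V\in\mathcal H$ have isolated zeros. List its known zeros as $z_1^0\le z_2^0\le\cdots$, with each endpoint $m$ times and each double zero twice.

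Given the list at level $l$, call $[z_i^l,z_{i+1}^l]$ the $i$th *lobe*. Let $z_i^{l+1}$ be a point of it that maximizes $|V^{(l)}|$, and call the maximum its *height*. As long as $V^{(l+1)}$ is continuous, the new list consists of its zeros. By induction, lobes of positive length have positive height. Because $V^{(l)}(z_{i+1}^l)=0$, the heights of lobes $i$ and $i+1$ are at most $2m\bar h$ times the height of lobe $i$ at the next level. Hence

$$\text{heights of lobes }i,\dots,i+l\text{ at level }0\ \le\ (2m\bar h)^l\times\text{height of lobe }i\text{ at level }l.\tag{A.4}$$

We apply this to $F$. For use in Step 4, we allow

$$(-1)^mF^{(2m)}=\nu_\theta-\sum a_j\delta_{t_j},\qquad \nu_\theta=\theta\,d\xi+(1-\theta)\sum_{j=1}^k\delta_j,\quad 0<\theta\le1.$$

The list at level $2m-2$ has $2k+2$ distinct interior points. Since $(-1)^mF^{(2m-2)}$ is strictly convex on each cell, it has exactly two zeros inside each cell and no others. An unlisted zero at a lower level would produce one more by Rolle's theorem, so there is none.

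It follows that all lobes are unimodal, that $\phi_j:=F''(t_j)\ne0$, and that $|F^{(m)}|$ decreases from each endpoint to the nearest zero. So $F$ has one sign, which is positive because $\int F\,d\nu_\theta=\|F^{(m)}\|^2$.

On an open cell of length $h$ and $\nu_\theta$-mass $b$, we have $|F^{(2m-1)}|\le b$ and $|F^{(2m-2)}|\le hb$. A divided difference gives $\max F\gtrsim\theta h^{2m}$ there. Lobe $2j$ at level $2m-2$ peaks at $t_j$, and cell $j$ is lobe $m+2j$ at level 0. So (A.4) gives

$$\max_{[t_{j-1},t_{j+1}]}F\lesssim\bar h^{2m-2}|F^{(2m-2)}(t_j)|.\tag{A.5}$$

Taking $\theta=1$ proves (a).

Now let $\theta=1$ and let the gaps lie in $[c,C]$. The two lobes of $F'$ adjacent to $t_j$ have height $\gtrsim1$. So the lobe of $F''$ containing $t_j$ takes values $\gtrsim1$ on both sides of $t_j$, and unimodality gives $\phi_j\gtrsim1$. Applying (A.4) to the first and last lobes at level $m-1$ gives $|F^{(m)}|\gtrsim1$ at both endpoints.

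*Step 2: Fundamental splines.* Let $G_i$ be the element of least norm in $\mathcal H(t)$ with $G_i'(t_j)=\delta_{ij}$. It is a $C^{2m-3}$ spline of degree $2m-1$. Put $\Gamma_{ij}=\int G_i^{(m)}G_j^{(m)}$. Integration by parts shows that $-\Gamma_{ij}$ is the jump of $(-1)^mG_i^{(2m-2)}$ at $t_j$.

We claim that $\Gamma_{ij}\ge0$ and $(\xi-t_i)G_i\ge0$. We also claim that $\Gamma_{i,i+1}$, $|G_1^{(m)}(0)|$, and $|G_k^{(m)}(N)|$ are positive, and are $\gtrsim1$ when the gaps lie in $[c,C]$. For $m=2$ the $G_i$ are the cubic Hermite basis functions, and the claims are immediate.

For $m\ge3$, form the lists for $G_i$ on the maximal run of cells around $t_i$ on none of which it vanishes identically. If the run has $p$ interior knots, there are $2p+1$ lobes at level $2m-3$. So the piecewise linear function $G_i^{(2m-2)}$ has the largest possible number of sign changes: one inside each cell and one at each knot. As before, there are no unlisted zeros. In particular $G_i^{(m)}\neq0$ at the ends of the run. Since $G_i^{(m)}$ is continuous, the run is $[0,N]$.

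Thus $G_i$ changes sign only at $t_i$, and $G_i^{(m)}(0)<0$. The signs of $G_i^{(l)}(0)$ alternate for $m\le l\le 2m-2$. Hence $(-1)^mG_i^{(2m-2)}$ starts negative and jumps down at every knot, which gives $\Gamma_{ij}>0$.

Lobe $2i+2$ at level $2m-3$ has height $\lesssim\bar h\,\Gamma_{i,i+1}$. By (A.4) it controls cell $i$, which is lobe $m+2i-1$ at level 0. On that cell $\max|G_i|\gtrsim h_i$ by Markov's inequality. This bounds $\Gamma_{i,i+1}$ from below. The endpoint bounds follow as for $F$.

*Step 3: The second variation.* Let $\theta=1$. Integrating $\int F^{(m+1)}G_i^{(m)}$ by parts in the two directions gives

$$a_i=\sum_j\Gamma_{ij}\phi_j+b_i,\qquad b_i=|F^{(m)}G_i^{(m)}|(0)+|F^{(m)}G_i^{(m)}|(N).$$

Define

$$\mathcal D(u)=\sum_i a_i\phi_iu_i^2-\sum_{i,j}\phi_i\phi_j\Gamma_{ij}u_iu_j=\sum_{i<j}\phi_i\phi_j\Gamma_{ij}(u_i-u_j)^2+\sum_i\phi_ib_iu_i^2.$$

Steps 1 and 2 give the stated lower bounds on $\mathcal D$.

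Stationarity means that $F$ is orthogonal to every $G_i$, or equivalently that $\int G_i=0$. For any $V\in\mathcal H$,

$$E^0(t+u)\ge2\int V-2\sum_ja_j(u)V(t_j+u_j)-\|V^{(m)}\|^2,$$

where $a_j(u)\to a_j$ are the weights of $e^0_{t+u}$. Take $V=F-\sum\phi_ju_jG_j$. Then $V(t_j+u_j)=-\phi_ju_j^2/2+o(|u|^2)$, and (b) follows.

*Step 4: Uniqueness.* The stationary sequences for $\nu_\theta$ are the zeros of the continuous map $\Psi_\theta(t)=(-\int G_i\,d\nu_\theta)_{i\le k}$ on the open simplex of knots. At a zero of $\Psi_1$, pairing the equation for $F$ with the fundamental splines of $t+u$ gives

$$\Psi_1(t+u)_i=a_iu_i-\sum_j\Gamma_{ij}\phi_ju_j+o(|u|).$$

Since $\mathcal D$ is positive definite, every zero has index $+1$. It remains to show that the degree is 1.

Fix $N$. By (A.5), $\theta h_{j\pm1}^{2m}\le C_Nh_j$, and some gap is at least 1. So the zeros stay in a compact set while $\theta$ is bounded away from 0, and the degree does not depend on $\theta$.

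Let $\theta\to0$ along a sequence of zeros. Passing to a subsequence, we may assume that the knots converge and that $F$ converges in $C^{2m-2}$. One of the $k+1$ open cells contains no atom, so $F^{(2m-2)}\to0$ on it. By (A.5), $F\to0$ on the adjacent cells. Then $F^{(2m-2)}\to0$ on them too; if such a cell shrinks to a point, use the bound $hb$.

By induction $F\to0$ everywhere, which forces $t\to\bar t=(1,\dots,k)$. Finally, $\Psi_0(t)=t-\bar t+o(|t-\bar t|)$, so the degree is 1. ∎

Let $\mathcal P$ be the set of monosplines with at most $k$ knots and positive weights. We use the fundamental theorem of algebra for monosplines (Karlin and Schumaker 1967): any $2p+m$ distinct real numbers are zeros of some monospline of degree $m$ with at most $p$ simple knots. The comparison below is of the type used by Zhensykbaev (1981).

**Lemma A.2.** If a monospline $e$ has $p\le k$ positive weights, there is an $e^+\in\mathcal P$ with $p$ knots such that $\|e\|^2\ge\|e^+\|^2+\frac12\|e-e^+\|^2$.

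*Proof.* We begin with a sign rule. Let $g\in C^{m-3}$ be piecewise polynomial, with no continuity required if $m=2$. Suppose that $g^{(m-2)}$ is strictly convex on each of $p+1$ intervals partitioning $[0,N]$, and that $g$ has $2p+m$ given zeros. Then $(-1)^rg>0$ at any other point that has $r$ of these zeros to its right.

If this failed, $m-2$ applications of the mean value theorem would give $2p+3$ points at which $g^{(m-2)}$ is alternately $\le0$ and $\ge0$, beginning and ending with $\le0$. Two consecutive points of the first kind would lie in the same interval, contradicting strict convexity.

Let $\bar F$ maximize $2\int F-\|F^{(m)}\|^2$ among $F\in\mathcal H$ with double zeros at the $p$ knots of positive weight. Put $\bar e=(-1)^m\bar F^{(m)}$. For $m\ge3$, Rolle's theorem gives $2p+m$ zeros of $\bar e$. The sign rule excludes others, so $\bar F\ge0$ as in Lemma A.1. For $m=2$, both facts follow from the formula $\bar F=(\xi-a)^2(\xi-b)^2/24$ on each of its cells $[a,b]$.

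Consequently

$$\int e\bar e=\int\bar F-\sum a_j\bar F(t_j)\ge\|\bar e\|^2,$$

and so $\|e\|^2\ge\|\bar e\|^2+\|e-\bar e\|^2$.

Let $e^+$ be a monospline with at most $p$ knots that vanishes at the zeros of $\bar e$. Its $(m-2)$th derivative has $2p+2$ zeros in $(0,N)$. So it has $p$ knots there, all with positive weight.

The sign rule applies to $e^+$, and to $\bar e-\lambda e^+$ for $0\le\lambda<1$. Hence $e^+(\bar e-e^+)\ge0$ and $\|\bar e\|^2\ge\|e^+\|^2+\|\bar e-e^+\|^2$. The two inequalities prove the lemma. ∎

Write $\nabla g=g(\cdot+1)-g$.

**Lemma A.3.** Every $e\in\mathcal P$ satisfies $\|e\|^2\ge\gamma_0N-C$. Suppose that $\|e\|^2\le\gamma_0N+\Delta$ with $\Delta\ge1$. Then there is a cutoff $0\le\chi\le1$, piecewise polynomial with bounded degree and a bounded number of pieces, such that $\|\chi e\|^2_{H^{5/4}(\mathbb R)}\lesssim N+\Delta$ and

$$\operatorname{meas}\{\xi\in[0,N]:\chi\ne1\}+\|e-\chi e\|^2+\|\nabla(\chi e)\|^2+\sum_j(\alpha_j-1)^2+\sum_{i\ne j}\alpha_i\alpha_jR(t_i-t_j)\lesssim\Delta.\tag{A.6}$$

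Here $\alpha_j=a_j\chi(t_j)$, padded with zeros to $N$ terms, and $R(x)\asymp\sin^2(\pi x)/\{x^2(1+x^2)\}$. In particular, $e$ has at least $N-C\Delta$ knots that have weight at least $1/2$ and are at least $1/2$ apart.

*Proof. Step 1: The kernel.* Use the transform $\hat g(\tau)=\int g(x)e^{-2\pi i\tau x}dx$. Put $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and

$$R_v(x)=\frac{v}{\pi^2x^2+v^2}\,\frac{v^2}{\sinh^2v}\,\operatorname{sinc}^2x,\qquad R=\frac{\pi^{-2m}}{(2m-1)!}\int_0^\infty R_v\,v^{2m-1}dv.$$

This $R$ has the stated order. Each $R_v$ is a product of positive definite functions. With $s=(1-|\tau|)_+$, partial fractions give

$$\hat R_v(\tau)=e^{-2v|\tau|}-\frac{\sinh(2vs)-2vs}{2\sinh^2v}.$$

So $0\le\hat R\le(2\pi\tau)^{-2m}-cs^3$, and $\hat R=(2\pi\tau)^{-2m}$ for $|\tau|\ge1$. Poisson summation yields $\rho:=R(0)=\hat R(0)+\gamma_0$.

Next, $\rho\operatorname{sinc}^2x-R(x)=\sin^2(\pi x)\,W(x)$, where

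$$W(x)=\frac{\pi^{-2m}}{(2m-1)!}\int_0^\infty\frac{v^{2m}\,dv}{(\pi^2x^2+v^2)\sinh^2v}.$$

The function $W$ is bounded because $m\ge2$, and its second difference is $O((1+|x|)^{-4})$. For a small constant $\epsilon>0$, put

$$R^\epsilon(x)=R(x)-\epsilon\sin^2(\pi x)\{W(x+1)+W(x-1)-2W(x)\}.$$

Then $R^\epsilon\asymp R$, $R^\epsilon(0)=\rho$, and $\hat R^\epsilon(0)=\hat R(0)$. Since $s\sin^2\pi\tau\le\pi^2s^3$,

$$0\le\hat R^\epsilon=(1-4\epsilon\sin^2\pi\tau)\hat R+4\epsilon\rho s\sin^2\pi\tau\le(1-4\epsilon\sin^2\pi\tau)(2\pi\tau)^{-2m}.\tag{A.7}$$

The derivatives of $R^\epsilon$ of order less than $m$ are bounded, by (A.7), and are $O(|x|^{-4})$, by the explicit formulas.

*Step 2: The cutoff.* Choose an interval $I\subset[0,N]$ that minimizes $\int_I(e^2-2\rho-1)$, and let $\ell$ be its length. The integral of $e^2$ outside $I$ is at least $(2\rho+1)(N-\ell)$. Its mean over any initial or final segment of $I$ is at most $2\rho+1$.

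Let $\chi\in C^m$ have bounded derivatives. Take it to vanish outside $I$ and within $1/2$ of the ends of $I$, and to equal 1 at points of $I$ more than 1 from the ends. If $\ell<2$, take $\chi=0$.

Write $\nu=D^me=1-\mu$. Testing against a bump function bounds the $\mu$-mass of a unit interval by $C(1+\|e\|_{\rm loc})$, where the norm is taken on a slightly larger interval. The local variation of $e'$ obeys the same bound. Compactly supported functions of bounded variation lie in $H^{1/4}$, so a partition of unity gives the $H^{5/4}$ estimate.

On the support of $\chi$, the local mass at distance $r$ from the ends of $I$ is $O(1+\sqrt r)$. Also $\sum\alpha_j=\int\chi-\int\chi\,d\nu=\ell+O(1)$.

*Step 3: The inequality.* Let $\mathcal Q(\nu)=\int|\hat\nu|^2\hat R^\epsilon\ge0$. By (A.7),

$$\mathcal Q(D^m(\chi e))\le\|\chi e\|^2-\epsilon\|\nabla(\chi e)\|^2.$$

The difference $D^m(\chi e)-\chi\nu$ is a sum of derivatives, of order less than $m$, of functions of bounded $L_2$ norm supported near the ends of $I$. By the decay in Step 1 and the mass bound in Step 2, its cross term with $\chi\nu$ is $O(1)$. Hence $\mathcal Q(D^m(\chi e))\ge\mathcal Q(\chi\nu)-C$.

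The same bounds allow $R^\epsilon*\chi$ to be replaced by $\hat R(0)$ with total error $O(1)$. This gives

$$\mathcal Q(\chi\nu)=\rho\sum\alpha_j^2+\sum_{i\ne j}\alpha_i\alpha_jR^\epsilon(t_i-t_j)-\hat R(0)\ell+O(1).$$

Substituting $\sum\alpha_j^2=\sum(\alpha_j-1)^2+2\ell-N+O(1)$, we obtain

$$\|\chi e\|^2\ge\gamma_0N-2\rho(N-\ell)+\epsilon\|\nabla(\chi e)\|^2+\rho\sum(\alpha_j-1)^2+\sum_{i\ne j}\alpha_i\alpha_jR^\epsilon(t_i-t_j)-C.$$

The difference $\|e\|^2-\|\chi e\|^2$ is at least $(2\rho+1)(N-\ell)$, and it is also at least $\|e-\chi e\|^2$. The lower bound on $\|e\|^2$ and (A.6) follow. The last assertion follows from the last two terms of (A.6). ∎

**Lemma A.4.** The stationary sequence $t^0$ minimizes $E^0$, and $\gamma_0N-C\le E^0(t^0)\le\gamma_0N$. Its gaps lie in $[c,C]$ and satisfy $\sum|h_j-1|\lesssim\sqrt N$. The derivatives of $F^0_{t^0}$ of order less than $2m$ are uniformly bounded.

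*Proof.* By the local mass bound, a norm-bounded sequence in $\mathcal P$ has a subsequence that converges locally uniformly on $(0,N)$ to an element of $\mathcal P$. So the least norm in $\mathcal P$ is attained.

Varying the polynomial part, the weights, and the knots shows that the minimizer is stationary. If it had fewer than $k$ knots, then by Lemma A.1(a) a small positive weight at any new point would reduce the norm. So its knots are $t^0$, and by Lemma A.2 they minimize $E^0$. The periodic Bernoulli monospline $B_m(\{\xi\})/m!$ shows that $E^0(t^0)\le\gamma_0N$.

Apply (A.6) with $\Delta=1$. On a cell, apart from a set of bounded length, $\nabla(\chi e)$ is a polynomial of degree $m-1$ with leading coefficient $1/(m-1)!$. Hence $\bar h\lesssim1$. Step 1 of Lemma A.1 then bounds the derivatives of $F$.

All but $O(1)$ knots are $1/2$ apart, so every cell is within $O(1)$ cells of one with length $\gtrsim1$. Lemma A.1(a) now bounds all gaps from below.

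Finally, (A.6) gives $\sum\operatorname{dist}(h_j,\{1,2,\dots\})^2\lesssim1$. Thus $\sum(1-h_j)_+\lesssim\sqrt N$, and the claim follows because $\sum(h_j-1)=0$. ∎

### General Regression Functions

Given base knots $t$ and a displacement $u$, define $U=u_j+d_j\psi((\xi-t_j)/h_j)$ on cell $j$. Here $\psi$ is a fixed smooth function that rises from 0 to 1 and is constant near both ends of $[0,1]$. The vectors

$$\zeta^l_j=\sqrt{2/N}\cos\{\pi l(j+\tfrac12)/N\},\qquad l=1,\dots,k,$$

form an orthonormal basis of $\{d:\sum d_j=0\}$.

**Lemma A.5.** For large $N$, $E$ has a unique minimizer $t^*$, and $E(t^*)\le\gamma_0N+1$. Its gaps lie in $[c,C]$ and satisfy $\sum|h_j-1|\lesssim\sqrt N$. Write $e_*=e_{t^*}$, $t=t^*+u$, and $\Delta(t)=E(t)-E(t^*)$. There are a constant $\eta>0$ and a symmetric operator $H$ on $\{\sum d_j=0\}$, with spectrum in $[c,C]$, such that the following hold.

(a) $\Delta(t)\gtrsim\min(|d|^2,1)$ for every $t$.

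(b) If $|u|_\infty\le\eta$, then $\Delta(t)\lesssim|d|^2$ and $\|e_*-e_t-Ue_*'\|\lesssim|d|+|u|_\infty^{1/2}|u|$.

(c) On the ball $|d|\le\eta$, the gaps lie in $[c,C]$ and the $e_t$ are uniformly bounded and Lipschitz. There $|[e_t-e_{t'}]|\lesssim\sqrt\beta\,|t-t'|$ if $N\le n$, and $\Delta(t)=\{1+O(|d|+N^{-1/2})\}\,d^\top Hd$.

(d) As $N\to\infty$, $|H\zeta^l-m(2m+1)\gamma_0\zeta^l|\to0$ for each fixed $l$. Also $N^{-1}\int\varphi(\xi/N)e_*'^2\,d\xi\to\gamma_1\int_0^1\varphi$ for continuous $\varphi$.

If $w$ is constant, (a)–(c) hold for every $N\ge2$.

*Proof. Step 1: Coordinates.* Take base knots $t$ with gaps in $[c,C]$, and a base function $F\in\mathcal H(t)$ whose $H^m$ norm on each cell is bounded. For small $|d|_\infty$, the map $T(\xi)=\xi+U(\xi)$ is a diffeomorphism that carries $t$ to $t+u$.

For $G\in\mathcal H(t)$, write the objective in (A.2) at $(F+G)\circ T^{-1}$ as $P(d)+2\langle r(d),G\rangle-\langle Q(d)G,G\rangle$. The operator $Q(d)$ is uniformly bounded and coercive, and

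$$E(t+u)=P(d)+\langle r(d),Q(d)^{-1}r(d)\rangle.\tag{A.8}$$

After the change of variables, each of $P,r,Q$ is a sum over cells. The coefficients on cell $j$ are uniformly smooth functions of $d_j$ and $u_j/N$. The map $d\mapsto u/N$ is bounded on both $\ell_2$ and $\ell_\infty$. So the derivatives of order $p\le3$ in directions $d^1,\dots,d^p$ satisfy

$$\|\partial^pQ\|\lesssim\prod_i|d^i|_\infty,\qquad\|\partial^pr\|\lesssim|d^1|\prod_{i>1}|d^i|_\infty,\qquad|\partial^pP|\lesssim|d^1||d^2|\prod_{i>2}|d^i|_\infty,$$

where the last bound is for $p\ge2$.

Replacing $L$ by $D^m$ changes the coefficients by $O(1/N)$. It therefore changes $Q$ and the displayed derivatives by $O(1/N)$, and it changes $r$ and $\partial P$ by $O(N^{-1/2})$.

*Step 2: Local convexity.* Take the base $t^0$ with $F=F^0_{t^0}$, so that $r^0(0)=0$. On a small ball in $d$, the second and third derivatives of $E^0$ are bounded. The first and second derivatives of $E-E^0$ are $O(N^{-1/2})$ there.

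Let $H$ be half the Hessian of $E^0$ at $t^0$. By Lemmas A.1(b) and A.4, $H\ge c$. So $E^0$ and $E$ are uniformly strongly convex on an open ball $\mathcal B$ of fixed radius about $t^0$. The minimizer $t^*$ of $E$ on $\mathcal B$ has gaps within $O(N^{-1/2})$ of those of $t^0$ in Euclidean norm.

*Step 3: Knots outside the ball.* Minimize the norm over the elements of $\mathcal P$ whose knots do not form a point of $\mathcal B$. This set is closed under the convergence used in Lemma A.4, so the minimum is attained.

The minimizer has $k$ knots. Otherwise it would be stationary, and a small weight near 0 would improve it without leaving the set. Its knots lie on $\partial\mathcal B$, since otherwise they would form a second stationary sequence. So its squared norm is at least $E^0(t^0)+c$.

For $t\notin\mathcal B$, either $e_t^0$ belongs to this set, or Lemma A.2 gives an element of the set with no larger norm. Hence $E^0(t)\ge E^0(t^0)+c$. Together with (A.3), this shows that $t^*$ is the unique global minimizer and proves (a).

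*Step 4: Residuals.* For $t\in\mathcal B$, the pullback of $F_t$ is within $O(1)$ of $F^0_{t^0}$ in $H^m$. So $(t,F_t)$ is an admissible base, and for it $r(0)=0$. Since $Le_t=1$ on each cell, $e_t$ and its derivatives up to order $m$ are bounded there. As $e_t$ is continuous, it is Lipschitz.

Step 1 gives $\|e_{t+u}\circ T-e_t\|\lesssim|d|$ whenever $|d|_\infty$ is small. At the base $t^*$ the linear term of $P$ vanishes, so (A.8) gives $\Delta\lesssim|d|^2$.

Now expand $e_*\circ T^{-1}$ to first order. Near $t_j^*$ the error is $O(|u|_\infty)$ times the local size of $u$, except on an interval of length $O(|u|_\infty)$, where it is of the local size of $u$. This proves (b).

For $t,t'$ in a smaller ball, the same estimates give $\|e_t-e_{t'}\|\lesssim|t-t'|$. On the common part of their $j$th cells, $\omega(e_t-e_{t'})$ is a polynomial in $x$. If that part has length $\gtrsim1$, the supremum and variation of $e_t-e_{t'}$ there are bounded by a multiple of its $L_2$ norm. Elsewhere we use the uniform and Lipschitz bounds. Summing over the cells of $t$,

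$$\sum_I\{\sup\nolimits_I|e_t-e_{t'}|+\operatorname{var}_I(e_t-e_{t'})\}^2\lesssim|t-t'|^2.\tag{A.9}$$

Part (c) follows from (A.1) and Step 2.

*Step 5: Slow motions.* Regard $E^0$ as a function of the gap vector $h$, with no constraint on its sum. It is homogeneous of degree $2m+1$. At $t^0$ its gradient is $\lambda\mathbf 1$, and Euler's identity gives $\lambda=(2m+1)E^0(t^0)/N\to(2m+1)\gamma_0$.

Let $\bar H$ be half the unconstrained Hessian, which is bounded by Step 1. Euler's identity for the gradient gives $\bar Hh=m\lambda\mathbf 1$. Since $|h-\mathbf 1|=o(\sqrt N)$,

$$|\bar H\mathbf 1-m(2m+1)\gamma_0\mathbf 1|=o(\sqrt N).$$

By (A.8), $\bar H$ is a diagonal matrix plus $(\partial r)^*Q^{-1}\partial r$. For smooth $\varphi$, multiply $d_j$ by $\varphi(t_j^0/N)$ and multiply functions by $\varphi(\xi/N)$. Both $\partial r$ and $Q$ are sums over cells, so by Leibniz's rule they commute with these multiplications up to $O(1/N)$ in norm. Hence so do $Q^{-1}$ and $\bar H$. Taking $\varphi(x)=\cos\pi lx$ and using $\max_j|t_j^0-j|=o(N)$ proves the first claim of (d).

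Around all but $o(N)$ knots of $t^*$, the gaps within any fixed distance tend to 1. Any local limit of $F_{t^*}$ there is a bounded $C^{2m-2}$ function. It vanishes on $\mathbb Z$ and solves $(-1)^mF^{(2m)}=1$ elsewhere.

A bounded spline of odd degree with simple integer knots that vanishes on $\mathbb Z$ is zero (Schoenberg 1973). So the limit is the periodic solution. Thus $e_*$ and its derivative converge on each cell to $B_m(\{\xi\})/m!$ and its derivative. The latter has mean square $\gamma_1$, which completes (d). ∎

### Sampling and Noise

Assume that $n$ is large and $k\le\sqrt n$. Let $\Pi_t$ be the projection of $\mathbb R^n$ onto the sampled space $S(t)$. Fix $c_1\le1/4$ smaller than every gap in the ball of Lemma A.5(c). Let $q(t)$ be the number of cells shorter than $c_1$, and call an interval $[i,i+1]$ *irregular* if it meets such a cell.

**Lemma A.6.** The following hold uniformly in $t$.

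(a) On each cell, $\sup|e_t|+\operatorname{var}e_t\lesssim N^m$. Also $|[e_t]|^2=\beta E(t)+O(N)$ and $|\Pi_t[e_t]|^2\lesssim N$.

(b) Fix a function space of bounded dimension. There is a random $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim1$ such that $\langle z,[g]\rangle^2\lesssim|[g]|^2(q\log n+\Xi)$ for all $q$ and all $g$ made of at most $q$ pieces from that space.

(c) For $0<\delta\le1$, there is a random $Y_\delta\ge 0$ with $\mathbb EY_\delta^2\lesssim N/\delta$ such that

$$\langle z,[g]\rangle^2\le\beta Y_\delta^2\min\Big\{\|\nabla g\|^2+\delta^2\|g\|^2_{H^{5/4}(\mathbb R)},\ \ \|g\|^2+\delta^2\sum_i\|g'\|^2_{L_2(i,i+1)}\Big\}.$$

In the second bound, $g$ may jump at the integers.

(d) $|\Pi_tz|^2\lesssim Y_1^2+q(t)\log n+\Xi$.

*Proof.* (a) Shadrin (2001) proved that the $L_2$ projection onto splines has $L_\infty$ norm bounded in terms of $m$ alone. This gives the first claim, and (A.1) gives the second.

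For the third, call a cell *wide* if its length on the $x$ scale exceeds $C/n$. Choose $C$ so that the supremum of a polynomial of order $m$ on a wide cell is bounded by a multiple of its maximum over the design points there. Write $v\in S(t)$ as $v_1+v_2$, where $v_1$ collects the B-splines whose supports contain a wide cell.

A B-spline coefficient is bounded by a constant times $\sup|v|$ on the largest cell of its support. This follows from the de Boor–Fix formula (de Boor 1978) and Markov's inequality. Hence $\sum_I\sup_Iv_1^2\lesssim|v|^2$, where $|v|$ is the norm of the sampled vector.

The residual is orthogonal to $v_1$ in $L_2$, so comparing sums with integrals gives $|\langle[e_t],v_1\rangle|\lesssim\sqrt N|v|$. The function $v_2$ lives on cells with $O(1)$ design points each, and $|v_2|\lesssim|v|$. So the same bound holds for $v_2$.

(b) There are at most $n^q$ partitions of the design into $q$ intervals, and each gives a space of dimension $O(q)$. Apply a chi-squared tail bound and sum over partitions and over $q$.

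(c) The sum of $\omega^2$ over the design points in a unit interval is $O(\beta)$. Apply Cauchy–Schwarz to the Fourier transform of $g$, or to its cosine series on each unit interval. The resulting random factors have means bounded by constant multiples of

$$\beta N\int\frac{d\tau}{\sin^2\pi\tau+\delta^2(1+\tau^2)^{5/4}}\qquad\text{and}\qquad\beta N\sum_{l\ge0}\frac1{1+\delta^2l^2}.$$

Both are $O(\beta N/\delta)$.

(d) On the irregular intervals a spline has $O(q(t))$ pieces, and (b) applies. On the others use the second bound in (c) with $\delta=1$. Markov's inequality and the equivalence of the sampled and integral norms hold on every cell of length at least $c_1$. ∎

### Proof of Theorem 1

*Step 1: Reduction.* Let $s^*$ be the best $L_2$ spline approximation to $f$. For $0\le\lambda\le2$, put

$$\mathcal M(\lambda)=\max_{s\in\mathcal S_k}\{2\lambda\langle z,s-s^*\rangle-|f-s|^2+|f-s^*|^2\},\qquad M(\lambda)=\mathbb E\,\mathcal M(\lambda).$$

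The function $M$ is convex and nonnegative, and $2\,\mathrm{df}(k)$ is a subgradient at $\lambda=1$. Hence

$$M(1)-M(0)\le2\,\mathrm{df}(k)\le M(2).$$

Define $X_\lambda(t)=2\lambda\langle z,[e_*-e_t]\rangle-\beta\Delta(t)$. By Lemma A.6(a), the maximum over $s\in S(t)$ equals $X_\lambda(t)+|\Pi_t(\lambda z+[e_t])|^2+O(N)$. Therefore

$$\sup_tX_\lambda(t)-CN\le\mathcal M(\lambda)\le\sup_t\{X_\lambda(t)+8|\Pi_tz|^2\}+CN.\tag{A.10}$$

In particular, $M(0)\lesssim N$. In Steps 2–4 we assume that $\beta\ge C_0\log n$.

*Step 2: Knots in the ball $|d|\le\eta$.* Here $q(t)=0$, so $\mathbb E\sup|\Pi_tz|^2\lesssim N$. By Lemma A.5(c), the Gaussian process $\beta^{-1/2}\langle z,[e_*-e_t]\rangle$ has increments with standard deviation $\lesssim\min(|t-t'|,\sqrt N)$.

The set $\{u:|d|\le r\}$ is an ellipsoid with semiaxes at most $rN/l$, $l=1,\dots,k$. Its metric entropy at scale $\epsilon$ is $O(rN/\epsilon)$. By Dudley's bound and Gaussian concentration, every fixed moment norm of the supremum over this set is

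$$\lesssim\min(rN,\ r^{1/2}N^{3/4}).$$

This minimum equals $\sqrt\beta\,r^2$ at the value $r_0$ given by $\beta r_0^2=\min(N^2,N\beta^{1/3})$. Sum over dyadic shells in $|d|$, using $\mathbb E(V-b)_+\le\mathbb EV^4/b^3$. For $K\ge1$ this gives

$$\mathbb E\sup_{|d|\le\eta}X_\lambda\lesssim\beta r_0^2,\qquad\mathbb E\sup_{Kr_0\le|d|\le\eta}(X_\lambda)_+\lesssim\beta r_0^2/K^2.\tag{A.11}$$

*Step 3: Knots outside the ball.* Now $\Delta=\Delta(t)\gtrsim1$. If $\Delta>N$, then $e_*-e_t$ has at most $2N$ pieces and $|[e_*-e_t]|^2\lesssim\beta\Delta$. For large $C_0$, Lemma A.6(b) gives $X_\lambda(t)+8|\Pi_tz|^2\le C\Xi$.

Suppose that $\Delta\le N$. Apply Lemma A.2 to $e_t^0$, and Lemma A.3 to the resulting $e^+$. With (A.3), this gives $\|e_t^0-e^+\|^2\lesssim\Delta$ and

$$e_t=\chi e^++g,\qquad\|g\|^2+\|\nabla(\chi e^+)\|^2\lesssim\Delta,\qquad\|\chi e^+\|^2_{H^{5/4}}\lesssim N.$$

Consider the $N-C\Delta$ separated knots of $e^+$ with weight at least $1/2$. If one of them has no knot of $t$ within distance $1/8$, a bump function test shows that $e_t^0-e^+$ has norm $\gtrsim1$ on that neighborhood. This can happen only $O(\Delta)$ times. So all but $O(\Delta)$ knots of $t$ are $1/4$ apart, and $q(t)\lesssim\Delta$.

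The irregular intervals therefore contain $O(\Delta)$ knots of $t$ and of $e^+$. The restriction of $g$ to them has $O(\Delta)$ pieces from a fixed space of bounded dimension. By (A.1) and Lemma A.6(a), its squared sampled norm is $O(\beta\Delta)$. On the other intervals, the equation $Le_t=1$ and the bound $E(t)\lesssim N$ give $\sum\|g'\|^2\lesssim N$.

Apply Lemma A.6(c) to $\chi e^+$ and to the regular part of $g$, and apply Lemma A.6(b) to the irregular part. Then

$$|\langle z,[e_t]\rangle|\lesssim\sqrt\beta\,Y_\delta(\Delta+\delta^2N)^{1/2}+\{\beta\Delta(\Delta\log n+\Xi)\}^{1/2}.$$

The same bound holds for $e_*$, because the argument used only $\Delta(t)\le\Delta$. For large $C_0$, Lemma A.6(d) now yields

$$X_\lambda(t)+8|\Pi_tz|^2\le C\sqrt\beta\,Y_\delta(\Delta+\delta^2N)^{1/2}+C(Y_1^2+\Xi)-\beta\Delta/2.$$

Take $\delta=\max(\beta^{-1/3},N^{-1/2})$. In the first case, $\mathbb E\sqrt\beta\,Y_\delta\,\delta\sqrt N\lesssim N/\delta$. In the second, $\delta^2N=1\lesssim\Delta$. Maximizing over $\Delta$ gives

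$$\mathbb E\sup_{|d|>\eta}\{X_\lambda(t)+8|\Pi_tz|^2\}_+\lesssim N/\delta=\min(N\beta^{1/3},N^{3/2}).\tag{A.12}$$

Equations (A.10)–(A.12) prove the upper bound for $\beta\ge C_0\log n$.

*Step 4: The lower bound.* Let $\ell$ be the largest even integer not exceeding $\min(N,\beta^{1/3})$. It is as large as we please when $k_0$ and $n_0$ are large. Put $\alpha=c_2(\ell^3/\beta)^{1/2}\le c_2$, with $c_2$ small.

Take $\lfloor N/\ell\rfloor$ disjoint tent-shaped displacements of width $\ell$ and height $\alpha$, and let $u$ be the sum of a subset of them. By Lemma A.5(b), $\Delta(t)\lesssim\alpha^2N/\ell^2$. The Varshamov–Gilbert bound gives a family of subsets with log-cardinality $\gtrsim N/\ell$, any two of which differ in at least one eighth of the tents.

On each cell $e_*^{(m)}=1+O(1/N)$, so $\int e_*'^2\gtrsim1$ on the middle half of the cell. By Lemma A.5(b), the residuals of two members of the family differ on these middle halves by at least

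$$c\alpha\sqrt N-C\alpha\sqrt N/\ell-C\alpha^{3/2}\sqrt N\gtrsim\alpha\sqrt N$$

in $L_2$. On each middle half the two splines differ by a polynomial, so their sampled distance is $\gtrsim\alpha\sqrt{\beta N}$. Sudakov's bound gives

$$\mathbb E\sup X_1\ge c\alpha\sqrt{\beta N}\sqrt{N/\ell}-C\beta\alpha^2N/\ell^2=(cc_2-Cc_2^2)N\ell.$$

For small $c_2$ and large $\ell$, this dominates the $O(N)$ terms in Step 1. Hence $\mathrm{df}(k)\gtrsim N\ell$.

*Step 5: The case $\beta\le c_0\log n$.* We have $|f-s|^2\ge\frac12|s-s^*|^2-|f-s^*|^2$ and $|f-s^*|^2\lesssim N(\beta+1)$. So Lemma A.6(b) gives $M(2)\lesssim N\log n$.

For the lower bound, start from the $L_2$ approximation with $\lfloor k/2\rfloor$ equally spaced knots. Its residual is bounded and has squared sampled norm $O(N(\beta+1))$.

Divide the design into $\lfloor k/(2m+2)\rfloor$ nearly equal blocks, and find the largest $z_i$ in each. At that point add a B-spline, with $m+1$ new knots, that equals $z_i$ there and vanishes at the other design points. Each block has $\gtrsim\sqrt n$ points, so each addition raises the expected objective by $\gtrsim\log n$. Thus $M(1)\ge cN\log n-CN(\beta+1)$, which suffices when $c_0$ is small. ∎

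### Proof of Theorem 2

Here $\beta/N^3\to\infty$, $\beta/\log n\to\infty$, and $r_0=N/\sqrt\beta$. By (A.10)–(A.12), restricting to $|d|\le r=Kr_0$ approximates $\mathcal M(\lambda)$ by $\sup X_\lambda$ with mean error $O(N^2/K^2+N^{3/2})$. On this set $|u|\le rN$ and $|u|_\infty\le r\sqrt N\to0$.

Define a Gaussian vector $Z$ in $\{\sum d_j=0\}$ by $Z^\top d=\beta^{-1/2}\langle z,[Ue_*']\rangle$. Consider the remainder process

$$\beta^{-1/2}\langle z,[e_*-e_t]\rangle-Z^\top d.$$

Its increments have standard deviation $\lesssim|t-t'|$. By Lemma A.5(b), (A.1), and (A.9), its own standard deviation is uniformly $o(rN)$. Dudley's bound shows that its expected absolute supremum is $o(rN)$, which contributes $o(N^2)$ to $X_\lambda$.

By Lemma A.5(c), we may therefore replace $X_\lambda$ by $2\lambda\sqrt\beta\,Z^\top d-\beta\,d^\top Hd$. The shell bound (A.11) applies equally to this process. Letting $n\to\infty$ and then $K\to\infty$ gives

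$$\mathbb E\,|\mathcal M(\lambda)-\lambda^2Z^\top H^{-1}Z|=o(N^2).$$

For $d=\zeta^l$ with $l$ fixed, $U(\xi)=\sqrt{2N}\sin(\pi l\xi/N)/(\pi l)+o(\sqrt N)$ uniformly. By (A.1) and Lemma A.5(d), the variables $Z^\top\zeta^l/N$ are asymptotically independent, with variances $\gamma_1/(\pi l)^2$. These variances are $O(l^{-2})$ uniformly in $N$ and $l$.

Since $H^{-1}$ is bounded, the coordinates $l>l_0$ contribute $o(N^2)$ in mean as $l_0\to\infty$. On the first $l_0$ coordinates, Lemma A.5(d) identifies the limit of $H^{-1}$. Thus

$$N^{-2}Z^\top H^{-1}Z\ \xrightarrow{d}\ \frac{\gamma_1}{m(2m+1)\gamma_0}\sum_{l\ge1}\frac{Z_l^2}{\pi^2l^2},$$

and the means converge. The constant in front is $6\kappa_m$.

It follows that $M(\lambda)/N^2\to\kappa_m\lambda^2$ on $[0,2]$. By convexity the subgradients at 1 converge, so $\mathrm{df}(k)/N^2\to\kappa_m$. Finally,

$$\mathrm{RSS}(t^*)-\mathrm{RSS}_k=\mathcal M(1)-|\Pi_{t^*}(z+[e_*])|^2,$$

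and the last term has mean $O(N)$. ∎

### Proof of Theorem 3

Here $L=D^2$ and $N$ is fixed. The function $F=(\xi-j)^2(j+1-\xi)^2/24$ on $[j,j+1]$ shows that the integer knots are stationary. They therefore form $t^*$, with $a_j=1$ and $\phi_j=1/12$. The matrix $\Gamma$ is tridiagonal, with entries $2,8,2$.

Outside the ball of Lemma A.5(c), Lemmas A.5(a) and A.6 bound the objective by $C(\log n+\Xi)-cn$. Such knots are negligible.

Inside the ball, parameterize the spline by its coefficients and knots, $\vartheta\in\mathbb R^{2k+2}$. It is locally Lipschitz in $\vartheta$, and differentiable at $\vartheta^*$ at every point other than the knots. The shell and moment bounds in Step 2 of Theorem 1 show that the maximizer is $\vartheta^*+O_p(n^{-1/2})$ and that $\mathcal M(\lambda)$ is uniformly integrable. Replacing sums by integrals in $|f-s|^2-|f-s^*|^2$ costs $O(|\vartheta-\vartheta^*|)$.

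For a residual $e$ with weights $a_j$ and knots $j+u_j$,

$$\|e\|^2-\|e_*\|^2=\|e-e_*\|^2-2\sum_ja_jF(j+u_j)=\|e-e_*\|^2-|u|^2/12+o(|\vartheta-\vartheta^*|^2).$$

Split the derivative of $e-e_*$ into its component in $S(t^*)$, which has dimension $k+2$, and the orthogonal component. By the duality behind (A.2), the latter has squared norm

$$\max_{V\in\mathcal H(t^*)}\Big\{\sum_ju_jV'(j)\Big\}^2\Big/\|V''\|^2=u^\top\Gamma^{-1}u.$$

Maximizing the limiting quadratic process gives

$$M(\lambda)\to\lambda^2\big\{k+2+\operatorname{tr}(I-\Gamma/12)^{-1}\big\}.$$

The matrix $6(I-\Gamma/12)$ is tridiagonal with entries $-1,2,-1$, and its inverse has trace $k(k+2)/6$. The limit is therefore $\lambda^2(k+1)(k+2)$. Convexity completes the proof. ∎
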